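# Size-Independent Generalization Bounds for Data-Driven Numerical Linear Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned numerical algorithm often has a fixed number of weights but runs on matrices of any size. The generalization bounds of Bartlett, Indyk and Wagner (COLT 2022) and of Sakaue and Oki (AISTATS 2023) grow with the order of the matrices that the algorithm inverts. We ask whether this dependence is real.

We show that it disappears for losses that average over a constant fraction of the spectrum, with no assumption on conditioning. For learned two-level multigrid with $W$ weights, and a loss that averages the top $\alpha$-fraction of the squared singular values of the error propagator, the worst-case sample complexity is $\Theta(W\log(2/\alpha)/\epsilon^2)$. For learned low rank approximation safeguarded by Gaussian rows, we determine the fat shattering dimension and the sample complexity of uniform convergence up to constant factors. Our main tool is a packing theorem for parameterized subspaces in which the dimension of the subspaces does not appear.

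## 1 Introduction

Numerical software is usually run on many similar inputs, and its internal choices can be fitted to the inputs seen so far. Two successful examples are learning the sketching matrix of a low rank approximation algorithm [IVY19] and learning the prolongation matrix of a multigrid solver [LGM+20].

In the second example, the learned object is a local rule with a fixed number of weights. The same rule is applied to systems with a thousand unknowns and with hundreds of thousands. Multigrid is valued because its iteration count does not depend on the mesh, and one would like the same to be true of the number of training inputs.

Bartlett, Indyk and Wagner [BIW22] proved generalization bounds for both algorithms, in the framework of Gupta and Roughgarden [GR17]. Their method, which refines that of Goldberg and Jerrum [GJ95], treats an algorithm as a sequence of scalar operations and charges for the degrees of the resulting rational functions. Inverting a matrix of order $R$ has degree about $R$. Every bound obtained this way therefore tends to infinity with the matrix size, even for a single weight. Lipschitz arguments do not help, since projections and inverses can be arbitrarily sensitive to the weights.

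This leaves a basic question: *with the number of weights fixed, do larger matrices require more samples?*

**Our contribution.** The answer depends on the *fraction* of directions that the loss depends on. The relevant cost is the logarithm of the inverse of this fraction.

For learned multigrid, the normalized Frobenius loss, which is the training objective of [LGM+20], can be learned from a number of samples independent of the matrix size. The worst-case convergence factor, by which such solvers are evaluated, in general cannot. We give a tight interpolation between the two.

For learned low rank approximation, we study the safeguarded algorithm of [IVY19], which appends random rows to the learned sketch. We take these rows to be Gaussian. Suppose the numbers of learned and random rows are both proportional to the target rank $k$, and the sketch has $ns$ trainable entries. We show that uniform convergence takes $\Theta(ns/\epsilon^2)$ samples, with no logarithmic factors. The best published upper bound for learned sketches is larger by a factor of $k\log(d/k)$, where $d$ is the number of input columns [SO23]. The lower bound of [BIW22] does not apply to safeguarded sketches.

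## 2 Background and Main Results

Throughout, $c$ and $C$ are positive absolute constants, $\|\cdot\|$ is the operator norm, and $[N]=\{1,\dots,N\}$. We make the customary measurability assumptions.

### 2.1 Generalization Framework

An algorithm is specified by a parameter $\theta\in\Theta\subset\mathbb R^W$ and incurs a loss $L(\theta,x)$ on input $x$. Let $\mathcal L=\{L(\theta,\cdot)\}_{\theta\in\Theta}$.

The class has *$(\epsilon,\delta)$-uniform convergence* with $\ell$ samples if, for every input distribution, with probability at least $1-\delta$ all empirical averages are within $\epsilon$ of their expectations. Empirical risk minimization (ERM) then *$(2\epsilon,\delta)$-learns* the class: with probability at least $1-\delta$, its expected loss is within $2\epsilon$ of the optimum.

Inputs $x_1,\dots,x_N$ are *$\gamma$-fat shattered* if there are thresholds $z_i$ with the following property. For each $I\subset[N]$, some loss in $\mathcal L$ exceeds $z_i+\gamma$ at $x_i$ for all $i\in I$, and is below $z_i-\gamma$ for all $i\notin I$. The largest such $N$ is $\mathrm{fatdim}_\gamma(\mathcal L)$.

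Let $\mathrm{Pack}(\mathcal L,\gamma)$ be the largest number of losses at pairwise $L_2(\mu)$-distance greater than $\gamma$, maximized over finitely supported distributions $\mu$. We use the following standard fact (see Appendix C).

**Fact 2.1.** (a) $\mathrm{fatdim}_\gamma(\mathcal L)\le 8\ln \mathrm{Pack}(\mathcal L,\gamma)$.

(b) Suppose the losses lie in $[0,\beta]$, and $\ln\mathrm{Pack}(\mathcal L,\beta u)\le V\ln(\Lambda/u)$ for all $u\in(0,1]$, where $V\ge1$ and $\Lambda\ge2$. Then $O(\beta^2\epsilon^{-2}(V\log\Lambda+\log(1/\delta)))$ samples suffice for $(\epsilon,\delta)$-uniform convergence.

We will measure the complexity of a learned matrix one row or column at a time.

**Definition 2.2.** Let $\Delta,p,h\ge1$. A vector-valued function $v(\theta)$ has *type $(\Delta,p,h)$* if it can be evaluated as follows.

- In each of $h$ rounds, test the signs of at most $p$ polynomials in $\theta$, chosen according to the outcomes of earlier rounds.
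- Output $f(\theta)/g(\theta)$. Here the vector of polynomials $f$ and the scalar polynomial $g$ are determined by the signs, and $g(\theta)\neq0$.

All of these polynomials have degree at most $\Delta$.

Applying a fixed affine map to $v$ preserves its type. A ReLU network with $h$ layers and $p$ units, as a function of its weights, has type $(h,p,h)$.

### 2.2 Learning-Based Multigrid and Low Rank Approximation

**Multigrid.** An input $x$ contains a matrix $A\in\mathbb R^{n\times n}$, and possibly other features. The order $n$ may vary with $x$ and is not bounded. A learned rule produces a prolongation matrix $P=P_x(\theta)\in\mathbb R^{n\times n_c}$.

Let $A_L$ be the lower triangular part of $A$, including the diagonal, and let $\Phi=I-A_L^{-1}A$ be the Gauss–Seidel smoother. As in [BIW22], we assume that $A_L$ and $P^TAP$ are invertible. With $\nu_1,\nu_2\ge1$ smoothing sweeps, one iteration multiplies the error by
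$$M=\Phi^{\nu_2}\big(I-P(P^TAP)^{-1}P^TA\big)\Phi^{\nu_1}.$$

We run $q$ iterations and put $E=TM^qT'$. The matrices $T,T'\in\mathbb R^{n\times n}$ are part of the input, and specify how errors are measured. For $\alpha\in(0,1]$, define
$$L_\alpha(\theta,x)=\frac1{\lceil\alpha n\rceil}\sum_{j=1}^{\lceil\alpha n\rceil}\min\{1,\sigma_j(E)^2\},\tag{1}$$
where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. Let $\mathcal L_\alpha$ be the resulting class.

For $\alpha=1$ this is the normalized Frobenius loss, and for $\alpha=1/n$ it is the worst-case error reduction. The cap keeps the loss bounded, and its level can be changed by scaling $T$. For positive definite $A$ and the energy norm ($T=A^{1/2}$, $T'=A^{-1/2}$), the matrix $E$ is a contraction and the cap has no effect.

**Low rank approximation.** An input is a matrix $A\in\mathbb R^{n\times d}$ with $n\ge d$ and $\|A\|_F=1$. Let $[A]_k$ be its best rank-$k$ approximation. Given a sketching matrix $S$, the SCW algorithm returns $\mathrm{SCW}_k(S,A)=[A\Pi]_k$, where $\Pi$ is the orthogonal projection onto the row space of $SA$ [BIW22, Lemma 5.1].

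The IVY algorithm [IVY19] learns $S\in\mathbb R^{m\times n}$, where $m\ge k$, on a fixed pattern with $s$ entries per column. We safeguard it with a standard Gaussian matrix $G\in\mathbb R^{t\times n}$, and measure the excess error
$$L(S,A)=\mathbb E_G\Big\|A-\mathrm{SCW}_k\Big(\begin{bmatrix}S\\G\end{bmatrix},A\Big)\Big\|_F^2-\|A-[A]_k\|_F^2 .$$
The subtracted term affects neither ERM nor the fat shattering dimension.

We also allow a promise that the inputs have stable rank $\|A\|^{-2}\ge\rho$, for an integer $\rho\ge1$. Let $\mathcal L_{\mathrm{IVY}}$ be the resulting class, and put
$$r=\rho+t,\qquad k'=\min\{k,r\},\qquad \beta=k'/r .$$
The setting of [BIW22] is $t=0$ and $\rho=1$.

Our lower bounds assume the following *size conditions*:

- $m\ge C$, $d\ge C(m+r)$ and $ns\ge2m^2$;
- every row of the pattern has at least $ns/(2m)$ entries.

The second condition holds for dense sketches. By a Chernoff bound, it holds for IVY's random pattern with probability at least $1-me^{-m/4}$.

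### 2.3 Our Main Results

**Theorem 2.3.** Suppose every row and every column of $P_x(\theta)$ has type $(\Delta,p,h)$. Then
$$O\Big(\epsilon^{-2}\Big(Wh\log\frac{2h\Delta pq}{\alpha}+\log\frac1\delta\Big)\Big)$$
samples suffice for $(\epsilon,\delta)$-uniform convergence of $\mathcal L_\alpha$.

Furthermore, for all $W$, $q$ and $\alpha\le1/4$, there is a rule of type $(1,2,1)$ for which every learning procedure needs $\Omega(\epsilon^{-2}W\log(1/\alpha))$ samples whenever $\epsilon,\delta\le c$.

**Theorem 2.4.** For $0<\gamma\le\beta$,
$$\mathrm{fatdim}_\gamma(\mathcal L_{\mathrm{IVY}})=O\Big(ns\log\frac{2m}{r\gamma}\Big).$$
Furthermore, under the size conditions and for $\gamma\le c\beta$,
$$\mathrm{fatdim}_\gamma(\mathcal L_{\mathrm{IVY}})=\Omega\Big(ns\log\frac{2m}{1+r\gamma}\Big).$$

**Theorem 2.5.** For $\epsilon\le\beta$, the class $\mathcal L_{\mathrm{IVY}}$ has $(\epsilon,\delta)$-uniform convergence with
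$$O\Big(\frac{\beta^2}{\epsilon^2}\Big(ns\log\frac{2m}{k'}+\log\frac1\delta\Big)\Big)$$
samples. Under the size conditions, and for $\epsilon\le c\beta$ and $\delta\le c$, uniform convergence requires $\Omega(\beta^2\epsilon^{-2}ns\log(2m/k'))$ samples.

The bound in Theorem 2.3 involves no matrix size, condition number or weight norm. For a graph neural network on bounded-degree graphs, $\Delta,p,h$ are independent of $n$ as well (Section 6).

The theorem also covers the multigrid loss of [BIW22], which is the squared residual for a given initial error $e_0$. Take $T=A$, $T'=[e_0,0,\dots,0]$ and $\alpha=1/n$, and let the weights be the $\|P\|_0$ nonzero entries of $P$. Their factor $\|P\|_0\,q\log n_c$ is then replaced by $\|P\|_0\log(qn)$.

In Theorem 2.4, one direction of the row space is worth $O(1/r)$. Changing the loss by $\gamma$ thus takes at least about $r\gamma$ of the $m$ learned directions. The two bounds match whenever $r\gamma=\Omega(1)$. The safeguarded experiments of [IVY19] use $m=t\in\{k,2k\}$, and for these proportions Theorem 2.5 gives $\Theta(ns/\epsilon^2)$.

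**Remark 2.6 (on the scope of the results).** Training and test inputs come from one distribution, which may mix all sizes. We make no claim about transfer from small to large matrices, or about the running time of ERM. The lower bound in Theorem 2.3 uses a rule built for the purpose. The lower bound in Theorem 2.5 concerns uniform convergence rather than arbitrary learners, and its sketches have entries of very different magnitudes.

### 2.4 Technical Overview

Both algorithms depend on $\theta$ through a subspace spanned by $R$ vectors, each of which is a simple function of $\theta$. We show that such a family contains few subspaces that pairwise differ in a constant fraction of their directions, however large $R$ is.

The proof takes $\tau$-th tensor powers. The normalized overlap between two such subspaces decays exponentially in $\tau$. On the other hand, all the powers together span only $\tau^{O(W)}R^\tau$ dimensions, because there are few monomials in $\theta$. Each power occupies $R^\tau$ dimensions. Hence there is room for only $\tau^{O(W)}$ nearly orthogonal ones, and $R$ cancels.

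For the IVY lower bound, each stored bit must control many directions, so it does not suffice to store one bit in one entry of $S$. We encode $\Omega(ns)$ numbers $y_i$ in a single sketch. For each $i$, a fixed compression of the sketch is approximately $y_i$ times an identity matrix of order $\Omega(m)$.

**Proof roadmap.** Section 3 proves the packing theorem, and Section 4 illustrates it in a simple case. Section 5 proves the upper bounds, and Section 6 treats further algorithms. The lower bounds are in Appendices A, B and C.

### 2.5 Related Work

For $t=0$ and $\rho=1$, [BIW22] bounded $\mathrm{fatdim}_\gamma(\mathcal L_{\mathrm{IVY}})$ by $O(ns(m+k\log(d/k)+\log(1/\gamma)))$. Sakaue and Oki [SO23] replaced the term $m$ by $\log m$. The $\Omega(ns)$ lower bound of [BIW22] has a margin that tends to zero with $k$. Its inputs have rank $k$, so $k$ Gaussian rows make all of its losses vanish.

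Size-independent bounds for graph neural networks are known under norm and Lipschitz assumptions [GJJ20]. The multigrid loss is not uniformly Lipschitz in $P$. Covering bounds for images of rational maps [ZK23] depend on the degree, which here grows with the matrix size.

Our packing theorem is a subspace analogue of the packing bounds of Dudley [Dud78] and Haussler [Hau95]. Its proof builds on three known ideas:

- combining tensor powers with a rank inequality [Wel74, Alo09];
- counting the dimension of a space of products of polynomials [RBG01];
- counting sign patterns one layer at a time [BMM98].

The encoding in Appendix A is an approximate linear analogue of Ruzsa–Szemerédi graphs [RS78]. Its quadratic exponents are in the spirit of Strassen's degeneration of the matrix multiplication tensor [Str87].

## 3 The Subspace Packing Framework

For each input $x$, let $v_{x,1}(\theta),\dots,v_{x,R_x}(\theta)$ be vectors in a Euclidean space that may depend on $x$. Let $\Pi_x(\theta)$ be the orthogonal projection onto their span. For a distribution $\mu$ over inputs, define
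$$d_\mu(\theta,\theta')^2=\mathbb E_{x\sim\mu}\frac{\|\Pi_x(\theta)-\Pi_x(\theta')\|_F^2}{R_x}.$$

**Theorem 3.1.** Suppose every $v_{x,j}$ has type $(\Delta,p,h)$, and let $\gamma\in(0,1]$. If $\theta_1,\dots,\theta_K$ are at pairwise $d_\mu$-distance greater than $\gamma$, then
$$K\le(2h\Delta p/\gamma)^{O(Wh)}.$$

For example, let $v_{x,j}$ be the $j$-th coordinate vector when a polynomial $f_j(\theta)$ is positive, and zero otherwise. Then $d_\mu^2$ is the normalized Hamming distance, and we recover the classical packing bound for polynomial thresholds, up to the constant in the exponent. In general, the projections in the theorem need not commute.

We use Warren's theorem in the form of [GJ95, Corollary 2.1]: if $N\ge W$, then $N$ polynomials of degree at most $\Delta$ in $W$ variables realize at most $(8e\Delta N/W)^W$ sign vectors in $\{-,0,+\}^N$.

*Proof.* **Reduction to independent vectors.** Let $V$ be the matrix with columns $v_{x,j}(\theta)$, and append the rows $\eta I_{R_x}$ to it. The new columns are linearly independent and have the same type. The top left block of the new projection is $V(V^TV+\eta^2I)^{-1}V^T$, which tends to $\Pi_x(\theta)$ as $\eta\to0$. By bounded convergence, the finitely many strict separations persist for small $\eta$.

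So we may assume that $\Pi_x(\theta)$ always has rank $R_x$. Separation then gives
$$\mathbb E_x\frac{\operatorname{tr}(\Pi_x(\theta_i)\Pi_x(\theta_j))}{R_x}\le1-\frac{\gamma^2}2\qquad(i\ne j).\tag{2}$$

**Dimension count.** Let $\tau=Wu$, for a positive integer $u$ chosen below. Draw $x_1,\dots,x_\tau$ independently from $\mu$, and put
$$Q_i=\Pi_{x_1}(\theta_i)\otimes\cdots\otimes\Pi_{x_\tau}(\theta_i),\qquad R=R_{x_1}\cdots R_{x_\tau}.$$
Each $Q_i$ is a projection of rank $R$. Its range is spanned by the $R$ vectors
$$v_{x_1,j_1}(\theta)\otimes\cdots\otimes v_{x_\tau,j_\tau}(\theta)\tag{3}$$
at $\theta=\theta_i$.

Fix $(j_1,\dots,j_\tau)$, and evaluate the $\tau$ factors in parallel. Given the outcomes of earlier rounds, each round tests at most $\tau p$ fixed polynomials. By Warren's theorem there are at most $(8e\Delta pu)^{Wh}$ possible sequences of outcomes.

For a fixed sequence of outcomes, (3) is a scalar multiple of a fixed vector of polynomials of degree at most $\Delta\tau$. Its values lie in the span of the coefficient vectors, of which there are at most $\binom{\Delta\tau+W}{W}\le(2e\Delta u)^W$. Hence, as $\theta$ ranges over $\Theta$, the vectors (3) span at most
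$$\Gamma=(8e\Delta pu)^{W(h+1)}$$
dimensions. Summing over the $R$ index tuples, the matrix $Q=\sum_iQ_i$ has rank at most $\Gamma R$.

**Rank inequality.** Since $(\operatorname{tr}Q)^2\le\operatorname{rank}(Q)\operatorname{tr}(Q^2)$ and $\operatorname{tr}Q=KR$,
$$K^2\le\Gamma\sum_{i,j}\frac{\operatorname{tr}(Q_iQ_j)}{R}.$$
Each summand is a product of $\tau$ independent normalized traces. Taking expectations and using (2),
$$K^2\le\Gamma\big(K+K^2e^{-Wu\gamma^2/2}\big).$$

Choose $u=\lceil(Ch\Delta p/\gamma)^4\rceil$. For large $C$ we have $u\gamma^2/2\ge(h+1)\ln(8e\Delta pu)+\ln2$, and so $\Gamma e^{-Wu\gamma^2/2}\le1/2$. It follows that $K\le2\Gamma$, which is the claimed bound. ∎

## 4 Warm-up: The Case $m=k$, $t=0$

In this case SCW returns $A\Pi$. Here $\Pi$ projects onto the span of the $m$ rows of $SA$, each of which is linear in the $ns$ parameters. Up to a term independent of $S$, the loss is $-\operatorname{tr}(A^TA\,\Pi)$. Since $\|A^TA\|_F\le\rho^{-1/2}$,
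$$|L(S,A)-L(S',A)|\le\sqrt{\frac m\rho}\cdot\frac{\|\Pi-\Pi'\|_F}{\sqrt m}.$$

Suppose the inputs have stable rank $\Omega(m)$. Then sketches whose losses are $\gamma$-separated are $\Omega(\gamma)$-separated in $d_\mu$. Theorem 3.1 and Fact 2.1(a) give $\mathrm{fatdim}_\gamma=O(ns\log(2/\gamma))$. The order $m$ of the inverted matrix has dropped out.

## 5 Proof of the Upper Bounds

### 5.1 Solvers Defined by Linear Equations

We first treat any solver whose steps are linear equations. Only the equations that involve $\theta$ are counted.

**Lemma 5.1.** Let $E_x(\theta)\in\mathbb R^{n\times n}$, and let $\kappa$ be a positive integer. Suppose that for every $x$ there is a homogeneous linear system in unknowns $e,e'\in\mathbb R^n$ and an auxiliary vector $z$, such that:

1. for every $\theta$ and $e$ there is exactly one solution $(e',z)$, and it has $e'=E_x(\theta)e$;
2. at most $\kappa n$ equations depend on $\theta$, and the coefficient vector of each has type $(\Delta,p,h)$.

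Then for $\gamma\in(0,1]$, the losses (1) satisfy
$$\ln\mathrm{Pack}(\mathcal L_\alpha,\gamma)=O\Big(Wh\log\frac{2h\Delta p\kappa}{\alpha\gamma}\Big).$$

*Proof.* Put $H_x(\theta)=(I+E^TE)^{-1}$. Its eigenvalues are $y_j=1/(1+\sigma_j^2)$, and $\min\{1,\sigma_j^2\}=\min\{1,1/y_j-1\}$ is a $4$-Lipschitz function of $y_j$. The Cauchy–Schwarz and Hoffman–Wielandt inequalities give
$$|L_\alpha(\theta,x)-L_\alpha(\theta',x)|\le\frac{4\|H_x(\theta)-H_x(\theta')\|_F}{\sqrt{\alpha n}}.\tag{4}$$

Fix a finitely supported $\mu$, and finitely many parameters whose losses are at pairwise distance greater than $\gamma$. By condition 1, $z=Ze$ for some matrix $Z=Z_x(\theta)$. Replace $z$ by $z/\eta$ in every equation. This preserves the types, and the solution space becomes
$$\mathcal V(\theta)=\{(e,Ee,\eta Ze):e\in\mathbb R^n\}.$$
The projection onto $\mathcal V(\theta)$ has top left block $(I+E^TE+\eta^2Z^TZ)^{-1}$, which tends to $H_x(\theta)$ as $\eta\to0$.

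Let $\mathcal U$ be the solution space of the equations that do not depend on $\theta$. Project the remaining coefficient vectors onto $\mathcal U$, and add zero vectors to make their number $\kappa n$. These vectors have type $(\Delta,p,h)$, and they span the orthogonal complement of $\mathcal V(\theta)$ in $\mathcal U$. The projection $\Pi_x(\theta)$ onto their span is therefore a fixed matrix minus the projection onto $\mathcal V(\theta)$.

By (4), for small $\eta$ the parameters are at pairwise $d_\mu$-distance greater than $\frac\gamma4\sqrt{\alpha/\kappa}$. Theorem 3.1 completes the proof. ∎

### 5.2 Learned Multigrid

A coarse correction maps an error $f$ to $f-w$, where
$$w=Py,\qquad P^TA(f-w)=0 .$$
Since $P^TAP$ is invertible, these equations determine $y$ and $w$ uniquely. There are $n+n_c\le2n$ of them, and the coefficient vector of each is a fixed affine image of one row or one column of $P$.

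The smoothing sweeps and the multiplications by $T$ and $T'$ are equations that do not involve $\theta$. Thus Lemma 5.1 applies with $\kappa=2q$. Fact 2.1(b) now gives the upper bound in Theorem 2.3. ∎

**Remark 5.2 (singular coarse matrices).** For positive definite $A$, we can drop the assumption that $P^TAP$ is invertible and use its pseudo-inverse. Replace the second equation by $P^TA(f-w)=\eta y$ and let $\eta\downarrow0$. The losses converge pointwise, and a packing bound that is uniform in $\eta$ passes to the limit.

### 5.3 Safeguarded Low Rank Approximation

Let $\Pi_G$ project onto the row space of $GA$, and let $A_G=A(I-\Pi_G)$ be the part of the input that the safeguard misses. For $t=0$, put $\Pi_G=0$.

**Lemma 5.3.** $\mathbb E_G\|A_G\|^4\le C/r^2$.

*Proof.* We always have $\|A_G\|^2\le1/\rho\le1$. For $t\ge1$ we use the low $M^*$ estimate [PT86, Gor88]. It concerns a symmetric compact convex set $\mathcal K$ with $\mathbb E\sup_{z\in\mathcal K}\langle g,z\rangle\le1$, where $g$ is a standard Gaussian vector. It states that with probability at least $1-Ce^{-ct}$, all points of $\mathcal K\cap\ker G$ have norm at most $C/\sqrt t$.

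Let $\mathcal K$ be the image of the unit ball under $A$. The hypothesis holds because $\mathbb E\|A^Tg\|\le\|A\|_F=1$. Since $GA_G=0$, the matrix $A_G$ maps the unit ball into $\mathcal K\cap\ker G$. Hence
$$\mathbb E\|A_G\|^4\le\min\{\rho^{-2},\,Ct^{-2}+Ce^{-ct}\}=O(r^{-2}).\qquad∎$$

For a symmetric matrix $X$, let $\phi_k(X)$ be the sum of its $k$ largest eigenvalues. It is the maximum of $\operatorname{tr}(XQ)$ over rank-$k$ projections $Q$. It is therefore monotone, subadditive, and $\sqrt k$-Lipschitz in the Frobenius norm.

The row space of the combined sketch is the orthogonal sum of the row spaces of $GA$ and $SA_G$. Let $\Pi(S)$ project onto the latter. Since $A\Pi(S)=A_G\Pi(S)$,
$$L(S,A)=\phi_k(AA^T)-\mathbb E_G\,\phi_k\big(A\Pi_GA^T+A_G\Pi(S)A_G^T\big).\tag{5}$$

**Range.** We have $AA^T=A\Pi_GA^T+A_GA_G^T$. By (5) and Lemma 5.3,
$$0\le L(S,A)\le\mathbb E\,\phi_k(A_GA_G^T)\le\min\{1,Ck/r\}\le C\beta .$$

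**Packing.** By (5), Cauchy–Schwarz and Lemma 5.3,
$$|L(S,A)-L(S',A)|\le\sqrt k\;\mathbb E_G\big[\|A_G\|^2\|\Pi(S)-\Pi(S')\|_F\big]\le\frac{Cm}{r}\Big(\mathbb E_G\frac{\|\Pi(S)-\Pi(S')\|_F^2}{m}\Big)^{1/2}.$$
Apply Theorem 3.1 with the pair $(A,G)$ as the input and the $m$ rows of $SA_G$ as the vectors. They have type $(1,1,1)$, and $W=ns$. We obtain
$$\ln\mathrm{Pack}(\mathcal L_{\mathrm{IVY}},\gamma)=O\Big(ns\log\Big(2+\frac m{r\gamma}\Big)\Big).\tag{6}$$

Fact 2.1(a) gives the upper bound in Theorem 2.4. At $\gamma=C\beta u$, the right side of (6) is $O(ns\log(2m/(k'u)))$, so Fact 2.1(b) gives the upper bound in Theorem 2.5. ∎

## 6 Other Learning-Based Algorithms

**Multigrid with graph neural networks.** In [LGM+20], the entries of $P$ are computed by a ReLU message passing network, and each row is rescaled to a prescribed sum. We leave a row unchanged if its sum is zero, which costs one more round of sign tests.

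Suppose that the graph of $A$ has bounded degree and that $P$ has boundedly many entries per row and column. One row or column of $P$ is then computed by an unrolled network with $h$ layers and $U$ units, where $h$ and $U$ do not depend on $n$. After clearing the row sums from the denominators, it has type $(O(hU),U,h+1)$. By Theorem 2.3 and Remark 5.2, the Frobenius loss on positive definite inputs can be learned from
$$O\big(\epsilon^{-2}(Wh\log(2qU)+\log(1/\delta))\big)$$
samples, with unrestricted weights and inputs of all sizes.

**Learned smoothers and preconditioners.** Consider $q$ steps of a stationary iteration preconditioned by a learned triangular factorization. Each step uses $2n$ learned equations, one for each row of each factor. Lemma 5.1 applies with $\kappa=2q$, so the upper bound of Theorem 2.3 holds here too.

For successive over-relaxation with a learned relaxation parameter, we have $W=1$, type $(1,1,1)$ and $\kappa=q$. Thus $O(\epsilon^{-2}\log(2q/(\alpha\delta)))$ samples suffice, even for dense matrices.

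**Structured sketches.** Suppose the entries of $S$ are polynomials of degree $\Delta$ in $W$ weights, as in butterfly networks [ALN21]. The proof of (6) gives $\mathrm{fatdim}_\gamma=O(W\log(2\Delta m/(r\gamma)))$ for $\gamma\le\beta$.

**Learned Nyström approximation.** For $K=AA^T$, the trace error of the Nyström approximation $KS^T(SKS^T)^\dagger SK$ equals the SCW error on $A$ with $k=m$ and $t=0$. Theorems 2.4 and 2.5 therefore apply to its excess trace error, with $\rho$ a lower bound on the effective rank $\operatorname{tr}K/\|K\|$.

## A Proof of the Lower Bound in Theorem 2.4

Assume the size conditions, and put $v=\lfloor m/256\rfloor$ and $w=\lfloor v/3\rfloor$. Fix an integer $1\le g\le\min\{k,r,w/2\}$. We will shatter $\Omega(ns)\cdot\lfloor\log_2(w/g)\rfloor$ inputs with margin $g/(100r)$.

We first reserve some columns of the pattern. Any $j$ rows meet at least $jn/(2m)\ge j$ columns, so by Hall's theorem the rows can be matched to distinct columns. Let $J\in\mathbb R^{n\times m}$ have as its $i$-th column the coordinate vector of the column matched to row $i$. Reserve the matched columns and a further set $F$ of $g+2m+16r$ columns. In total, at most $n/8$ columns are reserved.

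### A.1 Encoding Numbers as Large Scalar Matrices

**Lemma A.1.** There is $N_0\ge ns/20$ such that the following holds for every $\omega>0$. There is a linear map $y\mapsto S(y)$ from $\mathbb R^{N_0}$ to the matrices supported on the unreserved part of the pattern. There are also matrices $X_i\in\mathbb R^{w\times m}$ of rank $w$ and $Y_i\in\mathbb R^{n\times w}$, with $J^TY_i=0$, such that
$$\|X_iS(y)Y_i-y_iI_w\|\le\omega\|y\|_\infty\qquad\text{for all }y\text{ and all }i\in[N_0].$$

*Proof.* **Grouping the entries.** Keep exactly $b=\lceil ns/(2m)\rceil$ entries in each row, so that $m\le b\le ns/m$. Then discard the entries in reserved columns. At least $3ns/8$ entries remain.

Give each column $j$ an independent uniform label $\pi(j)\in[m]$, and call $i-\pi(j)$ the *offset* of entry $(i,j)$. Let $n_{i,o}$ count the entries of row $i$ with offset $o$. Then
$$\mathbb E\sum_{i,o}n_{i,o}^2\le m(b+b^2/m)\le2b^2.$$
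Fix labels for which the sum is at most $2b^2$.

For as long as possible, remove a *group* of $v$ entries that have a common offset and lie in distinct rows. The entries of a group also lie in distinct columns, since their labels differ. When the process stops, the leftover entries occupy fewer than $2mv$ pairs $(i,o)$. By Cauchy–Schwarz their number is at most
$$\sqrt{2mv\cdot2b^2}\le bm/8\le ns/8.$$
Thus there are at least $ns/(4v)$ groups. Each will store $w\ge v/5$ coordinates of $y$.

**Encoding within a group.** Call these coordinates $y_1,\dots,y_w$, and put $y_f=0$ for all other integers $f$. For a parameter $\eta>0$, choose $z\in\mathbb R^v$, depending linearly on $y$, such that
$$\sum_{l=1}^vz_l\,l^f=\eta^{f^2}y_f\qquad(2-w\le f\le2w-1).$$
This is possible because the system has at most $v$ equations and is of Vandermonde type.

To read $y_e$, define $U\in\mathbb R^{w\times v}$ and $U'\in\mathbb R^{v\times w}$ by
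$$U_{a,l}=\eta^{-2ea}\,l^a,\qquad U'_{l,a'}=\eta^{2ea'-e^2}\,l^{e-a'}.$$
The matrix $U$ has rank $w$, and
$$\big(U\operatorname{diag}(z)U'\big)_{a,a'}=\eta^{(a-a')^2}y_{e+a-a'}.$$
Fix $\eta$ so small that this matrix is within $\frac\omega2\|y\|_\infty$ of $y_eI_w$ for every $e$.

**Separating the groups.** Assign the $v$ numbers $z_l$ of each group to its $v$ entries. Write $z_{ij}$ for the number assigned to $(i,j)$, with $z_{ij}=0$ outside the groups. For a parameter $\xi>0$, put
$$S(y)_{ij}=\xi^{(i-\pi(j))^2}z_{ij}.$$

Take a group $(i_1,j_1),\dots,(i_v,j_v)$ with offset $o$, and consider the submatrix on its rows and columns. Multiply row $l$ by $\xi^{-2oi_l}$ and column $l'$ by $\xi^{2oi_{l'}-o^2}$. Since $\pi(j_{l'})=i_{l'}-o$, the entry $(l,l')$ becomes
$$\xi^{(i_l-i_{l'})^2}z_{i_lj_{l'}}.$$
As $\xi\to0$ this matrix tends to $\operatorname{diag}(z)$, uniformly for $\|y\|_\infty\le1$.

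Let $X_i$ and $Y_i$ be the compositions of these selections and scalings with $U$ and $U'$. Since $\eta$ is already fixed, a small enough $\xi$ adds an error of at most $\frac\omega2\|y\|_\infty$. ∎

### A.2 The Sketches

Let $B=\lfloor\log_2(w/g)\rfloor\ge1$. The shattered inputs are indexed by pairs $\iota=(i,j)\in[N_0]\times[B]$. Let $\tau>0$ be small, and apply Lemma A.1 with $\omega=\tau^22^{-B}$.

Given a set $\mathcal I$ of indices, let $y_i\in\{0,\dots,2^B-1\}$ have $j$-th bit $1$ exactly when $(i,j)\in\mathcal I$. Put $S_{\mathcal I}=S(y)+J^T$. This sketch respects the pattern, vanishes on the columns $F$, and satisfies $S_{\mathcal I}J=I_m$.

Fix $\iota=(i,j)$. We define the following matrices, none of which depends on $\mathcal I$.

- $X$ consists of the first $2^Bg$ rows of $X_i$, and $Y$ of the first $2^Bg$ columns of $Y_i$.
- $\Xi$ is block diagonal, with blocks indexed by $a=0,\dots,2^B-1$. Block $a$ is $aI_g$ if the $j$-th bit of $a$ is $1$, and $-I_g$ otherwise.
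- $\Lambda_\iota=\begin{bmatrix}X\\X'\end{bmatrix}$ is an invertible $m\times m$ matrix, with $X'$ so small that $\|X'S_{\mathcal I}Y\|\le\tau^2$ for all of the finitely many sets $\mathcal I$.
- $Z_\iota=[Y,0]+J\Lambda_\iota^{-1}\operatorname{diag}(-\Xi,I)\in\mathbb R^{n\times m}$.

Then
$$\Lambda_\iota S_{\mathcal I}Z_\iota=D+O(\tau^2),\qquad\text{where } D=\operatorname{diag}(y_iI-\Xi,\;I).\tag{7}$$
The matrix $D$ is diagonal with integer entries. If $\iota\in\mathcal I$, its zero diagonal entries are exactly the $g$ entries of block $y_i$. If $\iota\notin\mathcal I$, it has none.

### A.3 The Inputs

Split the coordinate vectors indexed by $F$ into matrices $E_1,E_2,E_3$ with $g$, $m$ and $d_3=m+16r$ columns. Put
$$\lambda=\frac1{8r},\qquad\lambda'=\frac{1-g\lambda}{m+d_3},\qquad A_0=\big[\sqrt\lambda E_1,\ \sqrt{\lambda'}E_2,\ \sqrt{\lambda'}E_3\big].$$
Then $\|A_0\|_F=1$, $\lambda'\le\lambda/2$ and $\lambda'(d_3-t-1)\ge1/4$. The stable rank of $A_0$ is $8r>\rho$. We ignore the zero columns that pad the inputs to width $d$.

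Let $H\in\mathbb R^{m\times g}$ consist of $2^B$ stacked copies of $I_g$, followed by zero rows. Define $A_\iota$ by normalizing
$$A_0+\zeta\big[\tau J\Lambda_\iota^{-1}H,\ Z_\iota,\ 0\big]$$
to unit Frobenius norm. Here $\zeta=\zeta(\tau)>0$ is so small that $A_\iota\to A_0$ as $\tau\to0$. In particular, $A_\iota$ is a valid input for small $\tau$.

Since $S_{\mathcal I}A_0=0$, equation (7) shows that $S_{\mathcal I}A_\iota$ has the same row space as
$$\big[\tau H,\ D+O(\tau^2),\ 0\big].$$
Divide row $l$ by $D_{ll}$ if this is nonzero, and by $\tau$ otherwise. As $\tau\to0$, the rows tend to $m$ distinct coordinate vectors. If $\iota\in\mathcal I$, they include the whole first block of coordinates. If $\iota\notin\mathcal I$, they are exactly the second block.

### A.4 The Losses

We have $GA_\iota\to[\sqrt\lambda G_1,\sqrt{\lambda'}G_2,\sqrt{\lambda'}G_3]$, where the matrices $G_a=GE_a$ are independent and standard Gaussian. Almost surely $G_3$ has rank $t$, so the $m+t$ limiting rows are linearly independent. Hence the projection used by SCW converges to the projection $\Pi$ onto their span.

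Let $\Pi_1$ project onto the first block, so that $A_0^TA_0=\lambda'I+(\lambda-\lambda')\Pi_1$. Since $g\le k\le\operatorname{rank}\Pi$,
$$\phi_k(A_0\Pi A_0^T)=k\lambda'+(\lambda-\lambda')\operatorname{tr}(\Pi\Pi_1).$$
By bounded convergence,
$$L(S_{\mathcal I},A_\iota)\longrightarrow(\lambda-\lambda')\big(g-\mathbb E\operatorname{tr}(\Pi\Pi_1)\big).$$

If $\iota\in\mathcal I$, the trace is $g$ and the limit is $0$.

If $\iota\notin\mathcal I$, the trace is $0$ when $t=0$. For $t\ge1$, the inverse Wishart formula $\mathbb E(G_3G_3^T)^{-1}=I_t/(d_3-t-1)$ gives
$$\mathbb E\operatorname{tr}(\Pi\Pi_1)=\lambda\,\mathbb E\operatorname{tr}\big(G_1^T(\lambda G_1G_1^T+\lambda'G_3G_3^T)^{-1}G_1\big)\le\frac{\lambda gt}{\lambda'(d_3-t-1)}\le\frac g2 .$$
The limit is therefore at least $g/(32r)$.

There are finitely many pairs $(\mathcal I,\iota)$. So for small $\tau$, the $N_0B$ inputs are shattered with common threshold $g/(64r)$ and margin $g/(100r)$.

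Finally, given $\gamma\le c\beta$, take $g=\lceil100r\gamma\rceil$. Since $r\gamma\le ck'\le cm$ and $m\ge C$, this $g$ is admissible. We have both $B\ge1$ and $B\ge\log_2(m/(1+r\gamma))-O(1)$. Hence $N_0B=\Omega(ns\log(2m/(1+r\gamma)))$. ∎

## B Proof of the Lower Bound in Theorem 2.3

Let $\nu=q(\nu_1+\nu_2)$, and choose $u\in(0,1)$ with $u^{4\nu}\ge1/2$. Consider the positive definite matrix and its smoother
$$A_0=\begin{bmatrix}1&-u\\-u&1\end{bmatrix},\qquad\Phi_0=\begin{bmatrix}0&u\\0&u^2\end{bmatrix}.$$
The range of $\Phi_0$ is spanned by $(1,u)^T$. We use two prolongations.

- The *good* prolongation is $(1,u)^T$. Its coarse correction annihilates the range of $\Phi_0$, so $M=0$.
- The *bad* prolongation is $(0,1)^T$. Since $A_0(1,u)^T=(1-u^2,0)^T$, its coarse correction fixes the range of $\Phi_0$ pointwise. So $M^q=\Phi_0^\nu$, which has spectral radius $u^{2\nu}$.

Let $B=\lfloor\log_2(1/(2\alpha))\rfloor\ge1$ and $\Theta=[0,2^B)^W$. An input has features $(i,j,y)\in[W]\times[B]\times\{0,1\}$ and $T=T'=I$. Its matrix is the direct sum of $2^B$ copies of $A_0$, indexed by $a=0,\dots,2^B-1$.

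The prolongation is block diagonal. Block $a$ is bad if $a\le\theta_i<a+1$ and the $j$-th bit of $a$ differs from $y$. Otherwise it is good. Each row and column has type $(1,2,1)$.

Here $n=2^{B+1}$ and $\lceil\alpha n\rceil=1$. Hence
$$L_\alpha(\theta,(i,j,y))=\lambda\cdot\mathbf 1\{\text{the $j$-th bit of }\lfloor\theta_i\rfloor\text{ differs from }y\},$$
where $\lambda=\min\{1,\|\Phi_0^\nu\|^2\}\ge1/2$.

Up to the factor $\lambda$, this is the zero-one loss for the class of all binary functions on $WB$ points. Agnostic learning of a class of VC dimension $WB$ requires $\Omega(WB/\epsilon^2)$ samples for $\epsilon,\delta\le c$ [AB99, Theorem 5.2]. ∎

The same example gives a lower bound of $\Omega(\epsilon^{-2}W\log n)$ when the loss is the spectral radius of $M^q$.

## C Sample Complexity Arguments

### C.1 Proof of Fact 2.1

For (a), let $\mu$ be uniform on $N$ inputs that are $\gamma$-fat shattered. By the Gilbert–Varshamov bound, there are at least $e^{N/8}$ subsets of $[N]$ that pairwise differ in at least $N/4$ elements. The corresponding losses differ by more than $2\gamma$ on each such element. They are therefore at pairwise $L_2(\mu)$-distance greater than $\gamma$.

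For (b), symmetrization and Dudley's entropy integral bound the expected maximal deviation with $\ell$ samples by
$$\frac{C\beta}{\sqrt\ell}\Big(1+\int_0^1\sqrt{V\ln(\Lambda/u)}\,du\Big)=O\Big(\beta\sqrt{\frac{V\log\Lambda}{\ell}}\Big).$$
By McDiarmid's inequality, with probability at least $1-\delta$ the maximal deviation exceeds its mean by at most $\beta\sqrt{\ln(1/\delta)/(2\ell)}$. ∎

### C.2 Proof of the Lower Bound in Theorem 2.5

Apply Theorem 2.4 with $\gamma=c\beta$. It gives $N=\Omega(ns\log(2m/k'))$ inputs that are $\gamma$-fat shattered. Draw $\ell$ samples uniformly from them, let $\hat p_i$ be the empirical frequencies, and put $Z=\sum_i|\hat p_i-1/N|$.

Take the sketches that realize the set $\{i:\hat p_i>1/N\}$ and its complement. Their signed deviations from their expected losses differ by at least $2\gamma Z$. So one of them deviates by at least $\gamma Z$.

Standard binomial moment estimates give $\mathbb EZ=\Omega(\min\{1,\sqrt{N/\ell}\})$ and $\mathbb EZ^2\le\min\{4,N/\ell\}$. By the Paley–Zygmund inequality, $Z=\Omega(\min\{1,\sqrt{N/\ell}\})$ with probability $\Omega(1)$. When $\epsilon/\beta$ and $\delta$ are below small enough constants, uniform convergence therefore requires
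$$\ell=\Omega(N\gamma^2/\epsilon^2)=\Omega\big(\beta^2\epsilon^{-2}ns\log(2m/k')\big).\qquad∎$$
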